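# Ideal Downward Refinement of Linked Datalog¬ Clauses beyond Object Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the object identity assumption is needed to obtain an ideal (locally finite, proper and complete) downward refinement operator. We consider non-recursive, constant-free, linked Datalog¬ clauses over a finite signature, under any substitution-based ordering between θ-subsumption under object identity and plain θ-subsumption. An ideal operator exists whenever the clauses in each equivalence class have bounded path length. If the same holds for the clauses that cover each example, the operator can be driven by any fixed sample and still reach every correct refinement. Both operators are computable when the ordering is defined by finitely many forbidden patterns. Both conditions are also necessary in two settings: for all these orderings, if body predicates are at most binary and literals of either sign may link variables; and for all arities, if negation is safe and the ordering comes from inequations generated by the positive part of a clause. We also exhibit an ordering that only forbids folding a literal onto an adjacent one. It has a simple ideal operator, and it has none once a single type of fold is permitted. On tree-shaped clauses it gives ideal refinement and coverage testing in polynomial time.

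## 1. Introduction

An incremental learner keeps a theory and repairs it whenever an observation contradicts it. When a clause explains a negative example, the repair is a search among more specific clauses, whose moves are supplied by a downward refinement operator. The operator is *ideal* if it offers finitely many moves, each move is a strict specialization, and every specialization can be reached.

Under θ-subsumption, unrestricted clause spaces have no ideal operator [van der Laag & Nienhuys-Cheng, 98]. Semeraro et al. (1998, Proposition 6) give one for constant-free linked Datalog¬ clauses by assuming *object identity*, that is, by forbidding substitutions to identify terms. Their operator adds one literal, extracted from the examples. This result has two limitations:

- it forbids every identification of terms, although only some identifications may be harmful;
- its completeness proof chooses the negative examples to suit the clause to be reached, whereas a learner must work with the examples it is given.

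In this paper we remove both limitations. Object identity is replaced by a bound on path length within each equivalence class, and a bound of the same kind gives completeness for every fixed sample (Proposition 2). In two broad settings, one with predicates of arity at most two and one with safe negation and orderings given by inequations, these bounds are also necessary (Proposition 6). We then determine the argument positions on which object identity can be dropped (Corollary 2). Finally, we give an ordering that retains ideality and loses it when any one of its constraints is lifted (Propositions 7 and 8).

Earlier work has mostly kept object identity and changed other parts of the framework. Ideal operators are known under θ-subsumption with object identity [Esposito et al., 96], under the corresponding form of implication [Esposito et al., 01], and for spaces of theories [Fanizzi et al., 03]. Ferilli (2014; 2016) observed that the example-driven operator fails on some tasks, and extended it with several literals and with negated conjunctions. The closest attempt to weaken the assumption itself is by Nijssen and Kok (2003), who use primary keys to obtain a proper operator under a weak form of object identity. Schulz et al. (2018) mine tree patterns under partially injective matchings, and Tamaddoni-Nezhad and Muggleton (2008) obtain ideal operators for an ordering relative to a bottom clause. To our knowledge, no general criterion for ideality between object identity and θ-subsumption has been given before.

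Section 2 fixes the language, Section 3 defines the orderings, and Section 4 states the requirements on operators. Section 5 constructs the operators and Section 6 gives the converse results. Section 7 applies them to three weaker forms of identity. The proofs of the numbered results are in the Appendix.

## 2. The Representation Language

We fix a head predicate $h$ and a finite set of other predicates, which may occur in bodies. All arities are positive, and $\alpha$ is the largest of them. At least one body predicate has arity two or more. For such a predicate $R$, we abbreviate $R(u,v,\dots,v)$ to $R[u,v]$. All terms are variables.

A clause is a finite set consisting of one head atom and some positive or negated body atoms, with no complementary pair. We write $|C|$ for the number of its literals, $vars(C)$ for its variables, and $C^+$ for its head together with its positive body. When counting clauses, we identify those that differ by a renaming. The substitution $\theta\sigma$ applies $\theta$ first.

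Linkedness can be understood in two ways, and we treat both. In the *safe* language $L_s$, the *linking literals* of $C$ are those of $C^+$. In the *unrestricted* language $L_u$, all literals are linking.

**Definition 1 (Radius)** The *distance* of a variable $v$ in $C$ is the least $n$ for which there is a chain $v_0,\dots,v_n=v$ such that $v_0$ occurs in the head and any two consecutive variables occur in a common linking literal. The *radius* of $C$ is the largest distance of a variable. $C$ is *linked* if its radius is finite.

From now on, *clause* means linked clause. Results hold in both languages unless one is named. We often use two facts.

- **(F1)** If $B\subsetneq D$ are clauses, then $D$ can be built from $B$ one literal at a time, with a clause at every stage. Indeed, while some variable is missing, some linking literal contains both a present and a missing variable. After that, any literal can be added.
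- **(F2)** If $C$ and $D$ are clauses and $C\theta\subseteq D$, then $C\theta$ is a clause, since substitutions preserve chains.

**Definition 2 (Shallow set)** A *path* of $C$ is a sequence of distinct variables in which any two consecutive ones occur in a common literal, of either sign. Let $\lambda(C)$ be the largest number of variables on a path. A set of clauses is *shallow* if $\lambda$ is bounded on it.

An *example* is a clause that contains $A$ or $\neg A$ for every body atom $A$ over its variables. A ground observation takes this form once we close it under the closed world assumption, turn its constants into distinct variables, and drop any unlinked part.

In $L_u$, a variable that occurs only in negative literals thus ranges over the objects of the example. This differs from the negation-as-failure reading of such variables in [Semeraro et al., 98]. The difference does not affect the ordering of clauses, and it does not arise in $L_s$.

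## 3. Object Identity and Generalization Models

A clause $C$ *θ-subsumes* $D$ if $C\theta\subseteq D$ for some $\theta$. It does so *under object identity*, written $D\le_{OI}C$, if $\theta$ can be chosen injective on $vars(C)$. The following definition says what we mean by a substitution-based ordering between these two.

**Definition 3 (Generalization model)** A *generalization model*, or simply a *model*, is a quasi-ordering $\preceq$ of the clauses such that:

- **(G1)** if $D\le_{OI}C$, then $D\preceq C$;
- **(G2)** if $D\preceq C$, then there is a $\theta$ with $C\theta\subseteq D$ and $C\theta\preceq C$.

When $D\preceq C$, we say that $D$ *refines* $C$ and that $C$ *covers* $D$. We write $\sim$ for the associated equivalence and $\prec$ for the strict ordering. The *interval* $[N,C]$ is the set $\{D\mid N\preceq D\preceq C\}$, so $[C,C]$ is the equivalence class of $C$.

Two ways of specifying a model will be used.

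**Definition 4 (Finite presentation)** A *pattern* is a finite set of literals with an equivalence relation on its variables. A substitution $\theta$ *avoids* a pattern on $C$ if no subset of $C$, equipped with the relation $x\theta=y\theta$, is a renaming of that pattern. A model is *finitely presented* if there is a finite list of patterns such that $D\preceq C$ holds exactly when $C\theta\subseteq D$ for some $\theta$ that avoids all of them on $C$.

Finitely presented models are decidable. Object identity is presented by patterns of at most two literals, and θ-subsumption by the empty list.

**Definition 5 (Identity assumption)** An *identity assumption* declares some substitutions *admissible* for each negation-free clause $K$, in such a way that:

- **(I1)** injective substitutions are admissible;
- **(I2)** if $\theta$ is admissible and $\sigma$ identifies only variables that $\theta$ identifies, then $\sigma$ is admissible;
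- **(I3)** if $\theta$ is admissible for $K$, $K\theta\subseteq K'$, and $\sigma$ is admissible for $K'$, then $\theta\sigma$ is admissible for $K$.

It induces a model on $L_s$, in which $D\preceq C$ iff $C\theta\subseteq D$ for some $\theta$ admissible for $C^+$.

Condition (I2) says that the constraint attached to $K$ is a conjunction of disjunctions of inequations. By (I1) and (I3), admissibility is invariant under renaming and passes to subclauses. Object identity and θ-subsumption are the two extreme cases.

## 4. Refinement Basics

**Definition 6 (Ideal operator)** An operator $\rho$ is *ideal* if, for every clause $C$:

- $\rho(C)$ is a finite set of clauses (local finiteness);
- $D\prec C$ for every $D\in\rho(C)$ (properness);
- for every $D\prec C$ there is a chain $C=C_0,\dots,C_n\sim D$ with $C_{i+1}\in\rho(C_i)$ (completeness).

We state computability separately. Our negative results therefore exclude uncomputable operators as well.

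**Definition 7 (Ideality for a sample)** A *sample* is a finite set of examples, each marked positive or negative. A clause is *correct* if it covers all the positive examples and none of the negative ones. An operator $\rho$ is *ideal for the sample* if every $\rho(C)$ is a finite set of correct proper refinements of $C$, and every correct $D\prec C$ is reached from $C$ by a chain as in Definition 6.

Thus every step restores correctness, which is the aim of the operator in [Semeraro et al., 98], and no solution is lost.

Adding a single literal cannot achieve this, even under object identity. Let $C$ be $h(x)\leftarrow e(x,y)$. Take a directed $e$-cycle of length 6 as the positive example and one of length 5 as the negative example. Every clause $C\cup\{l\}$ that covers the first also covers the second. Yet the directed path of five arcs starting at $x$ is a correct refinement of $C$.

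Both kinds of ideality rest on the following notion.

**Definition 8 (Basis)** Let $N\preceq C$ be clauses. A *basis of $C$ against $N$* is a set $F$ of refinements of $C$, none covering $N$, such that every refinement of $C$ that does not cover $N$ refines some member of $F$.

For $N=C$, this is a complete set of proper refinements, the notion behind the nonexistence proofs of van der Laag and Nienhuys-Cheng (1998). For ordinary homomorphisms, related notions are dualities [Nešetřil & Tardif, 00] and frontiers [ten Cate & Dalmau, 22].

## 5. Downward Refinement

Under object identity, a clause has only finitely many generalizations. In other models even one equivalence class may be infinite, and adding a literal may change nothing. We deal with this through the following theorem.

*For every $t$ and every finite set of labels, any infinite sequence of finite vertex-labelled graphs with no path on more than $t$ vertices contains two graphs such that the earlier one is isomorphic, with its labels, to an induced subgraph of the later one* [Ding, 92; see also Nešetřil & Ossona de Mendez, 12, Chapter 6].

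**Proposition 1.** In any model, if $N\preceq C$ and $[N,C]$ is shallow, then $C$ has a finite basis against $N$. Such a basis is computable from $C$ and $N$ if the model is finitely presented. It is also computable if the model is decidable and $[N,C]$ is finite.

Repeatedly moving to a member of a basis might descend forever without meeting the target. We therefore let the operator also jump to any proper refinement that is no longer than the current clause. The use of a size bound to keep an operator finite goes back to Shapiro (1981). With $F(C)$ a finite basis of $C$ against itself, we put

$$\rho(C)=F(C)\cup\{D\mid D\prec C,\ |D|\le|C|\}.$$

This gives our main existence result.

**Proposition 2.** Let $\preceq$ be any model on $L_s$ or $L_u$.

(a) If every equivalence class is shallow, then $\rho$ is ideal.

(b) If, for every example, the set of clauses covering it is shallow, then every sample has an operator that is ideal for it. On a clause that covers a negative example, this operator returns exactly the most general correct refinements, up to equivalence.

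The operators are computable if the model is finitely presented. They are also computable if the model is decidable and the sets in the respective hypothesis are finite.

## 6. The Limits of Downward Refinement

We now turn to necessary conditions. The first holds in every model.

**Proposition 3.** If the clauses in $[N,C]$ have unbounded radius, then $C$ has no finite basis against $N$.

A set of bounded radius need not be shallow. The next two results close this gap in two settings.

**Proposition 4.** Suppose that the language is $L_u$ and all body predicates have arity at most two. Then, in any model, every interval of bounded radius is shallow.

**Proposition 5.** Let the model on $L_s$ be induced by an identity assumption. Suppose that, for some $r$, some clause is covered by infinitely many clauses of radius at most $r$. Then there are a clause $C$ and an example $N\supseteq C$ such that $C$ has no finite basis against itself, and none against $N$.

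In these settings, the hypotheses of Proposition 2 cannot be weakened.

**Proposition 6.** Assume one of the following:

(i) the language is $L_u$, body predicates have arity at most two, and the model is arbitrary;

(ii) the language is $L_s$, the arities are arbitrary, and the model is induced by an identity assumption.

Then:

(a) an ideal operator exists iff every equivalence class is shallow;

(b) every sample has an operator ideal for it iff, for every example, the set of clauses covering it is shallow.

In case (ii), both equivalences remain true with "finite" in place of "shallow".

## 7. Application to Weaker Forms of Identity

A first weakening keeps literals apart and lets terms merge. Under *literal identity*, $D\preceq C$ iff $C\theta\subseteq D$ for some $\theta$ that is injective on the linking literals of $C$. On those literals, this is the multiset reading of subsumption familiar from theorem proving.

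**Corollary 1.** Every decidable model contained in literal identity has a computable ideal operator and, for each sample, a computable operator ideal for that sample. This applies in particular to literal identity and to object identity.

A second weakening, in the spirit of [Nijssen & Kok, 03], imposes object identity on selected arguments only. Let $\Pi$ be a set of argument positions of the predicates, including all positions of $h$. A variable is an *object* of $C$ if it occupies a position of $\Pi$ in some literal of $C$, of either sign. Put $D\preceq_\Pi C$ iff $C\theta\subseteq D$ for some $\theta$ that is injective on the objects of $C$.

**Corollary 2.** For predicates of any arity, $\preceq_\Pi$ has an ideal operator iff each predicate has at most one position outside $\Pi$. In that case both operators of Proposition 2 exist and are computable.

Here equivalence classes can be infinite. If only the first position of a binary predicate $e$ lies in $\Pi$, all the clauses $h(x)\leftarrow e(x,y_1),\dots,e(x,y_n)$ with $n\ge1$ are equivalent. This does not conflict with case (ii) of Proposition 6, because negative literals also create objects.

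The third weakening constrains only adjacent literals.

**Definition 9 (Fold)** A substitution $\theta$ *folds* two distinct linking literals $l,l'$ if they share a variable, $l\theta=l'\theta$, and $\theta$ is injective on the variables of at least one of them. Put $D\preceq_F C$ iff $C\theta\subseteq D$ for some $\theta$ that folds no two literals of $C$.

This ordering permits much more than object identity. For example, a directed path of any length can be wound around a directed cycle. It adapts the locally injective homomorphisms of graph theory to literals of any arity. The claim on equivalent clauses below is the analogue of the theorem that a locally injective endomorphism of a finite connected graph is an automorphism [Nešetřil, 71]; see [Fiala et al., 26] for the resulting ordering of graphs.

**Proposition 7.** The relation $\preceq_F$ is a finitely presented model that strictly contains $\le_{OI}$. In every model $\preceq$ contained in $\preceq_F$, equivalent clauses are renamings of each other, and the operator

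$$\rho_0(C)=\{\text{clauses } C\cup\{l\}\mid l\notin C\}\ \cup\ \{\text{clauses } C\theta\mid C\theta\preceq C,\ \theta\text{ not injective on }vars(C)\}$$

is ideal. It is computable if $\preceq$ is decidable.

Under object identity the second set is empty, and we recover the ideality of single-literal additions proved in [Semeraro et al., 98].

None of the constraints in Definition 9 can be dropped. A *fold type* is a pair of distinct linking body literals $l,l'$ that share a variable and satisfy $l'\varphi=l$ for a substitution $\varphi$ fixing $vars(l)$. Up to renaming, every fold acts on its two literals as such a $\varphi$ does.

**Proposition 8.** Fix any fold type. Suppose that a model satisfies $C\theta\preceq C$ whenever $C\theta$ is a clause and every pair folded by $\theta$ is a renamed copy of that type. Then the model has no ideal operator.

The ordering $\preceq_F$ also brings a computational gain. Call a clause *tree-shaped* if it has no negative literal, no literal repeats a variable, and the incidence graph of its literals and variables is a tree. Locally injective homomorphisms from trees can be found in polynomial time [Chaplick et al., 15], and the same is true here.

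**Proposition 9.** Under $\preceq_F$, one can decide in polynomial time whether a tree-shaped clause covers an example. On the space of tree-shaped clauses that cover a given finite set of positive examples, the operator that adds one literal is ideal and computable in polynomial time.

Neither extreme ordering has both properties, even with a unary head and one binary predicate $e$. Under object identity, coverage by a path clause encodes the Hamiltonian path problem. Under θ-subsumption, the zigzags

$$h(x)\leftarrow e(x,y_1),\,e(x_1,y_1),\,e(x_1,y_2),\,\dots,\,e(x_{n-1},y_n)$$

are all equivalent, and adding $e(y_n,w)$ gives a proper refinement. The argument for Proposition 3 then excludes an ideal operator on the tree-shaped clauses.

## 8. Conclusions and Future Work

Ideal downward refinement of linked Datalog¬ clauses needs much less than object identity. Bounded path length in each equivalence class suffices in every generalization model, and the same bound on the clauses covering each example gives completeness for fixed samples. The conditions are exact in the two settings of Proposition 6 and for the models $\preceq_\Pi$. For general models outside those settings, we have proved only that bounded radius is necessary.

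We claim no efficiency for the general operators of Proposition 2. Future work may look for further polynomial cases like that of Proposition 9, and for extensions to function symbols, recursion and orderings based on implication.

## References

[Chaplick et al., 15] Chaplick, S., Fiala, J., van 't Hof, P., Paulusma, D., and Tesař, M., Locally constrained homomorphisms on graphs of bounded treewidth and bounded degree, *Theoretical Computer Science* 590, 2015.

[Ding, 92] Ding, G., Subgraphs and well-quasi-ordering, *Journal of Graph Theory* 16, 1992.

[Erdős, 59] Erdős, P., Graph theory and probability, *Canadian Journal of Mathematics* 11, 1959.

[Erdős & Rado, 60] Erdős, P., and Rado, R., Intersection theorems for systems of sets, *Journal of the London Mathematical Society* 35, 1960.

[Esposito et al., 96] Esposito, F., Laterza, A., Malerba, D., and Semeraro, G., Locally finite, proper and complete operators for refining Datalog programs, *Proc. ISMIS*, 1996.

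[Esposito et al., 01] Esposito, F., Fanizzi, N., Ferilli, S., and Semeraro, G., A generalization model based on OI-implication for ideal theory refinement, *Fundamenta Informaticae* 47, 2001.

[Fanizzi et al., 03] Fanizzi, N., Ferilli, S., Di Mauro, N., and Basile, T. M. A., Spaces of theories with ideal refinement operators, *Proc. IJCAI*, 2003.

[Ferilli, 14] Ferilli, S., Toward an improved downward refinement operator for inductive logic programming, *CEUR Workshop Proceedings* 1195, 2014.

[Ferilli, 16] Ferilli, S., Predicate invention-based specialization in inductive logic programming, *Journal of Intelligent Information Systems* 47, 2016.

[Fiala et al., 26] Fiala, J., Hubička, J., and Long, Y., Constrained homomorphism orders, arXiv:2606.09231, 2026.

[Nešetřil, 71] Nešetřil, J., Homomorphisms of derivative graphs, *Discrete Mathematics* 1, 1971.

[Nešetřil & Ossona de Mendez, 12] Nešetřil, J., and Ossona de Mendez, P., *Sparsity: Graphs, Structures, and Algorithms*, Springer, 2012.

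[Nešetřil & Tardif, 00] Nešetřil, J., and Tardif, C., Duality theorems for finite structures (characterising gaps and good characterisations), *Journal of Combinatorial Theory B* 80, 2000.

[Nijssen & Kok, 03] Nijssen, S., and Kok, J. N., Proper refinement of Datalog clauses using primary keys, *Proc. BNAIC*, 2003.

[Schulz et al., 18] Schulz, T. H., Horváth, T., Welke, P., and Wrobel, S., Mining tree patterns with partially injective homomorphisms, *Proc. ECML PKDD*, 2018.

[Semeraro et al., 98] Semeraro, G., Esposito, F., Malerba, D., Fanizzi, N., and Ferilli, S., A logic framework for the incremental inductive synthesis of Datalog theories, *Proc. LOPSTR'97*, LNCS 1463, 1998.

[Shapiro, 81] Shapiro, E. Y., *Inductive Inference of Theories from Facts*, Research Report 192, Yale University, 1981.

[Tamaddoni-Nezhad & Muggleton, 08] Tamaddoni-Nezhad, A., and Muggleton, S., A note on refinement operators for IE-based ILP systems, *Proc. ILP*, 2008.

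[ten Cate & Dalmau, 22] ten Cate, B., and Dalmau, V., Conjunctive queries: unique characterizations and exact learnability, *ACM Transactions on Database Systems* 47, 2022.

[van der Laag & Nienhuys-Cheng, 98] van der Laag, P. R. J., and Nienhuys-Cheng, S.-H., Completeness and properness of refinement operators in inductive logic programming, *Journal of Logic Programming* 34, 1998.

## Appendix

### Proof (Proposition 1)

Up to renaming, there are finitely many clauses $B=C\theta$ with $B\preceq C$. Given such a $B$, call a clause $D\supseteq B$ *critical* if it does not cover $N$, while every clause $D'$ with $B\subseteq D'\subsetneq D$ does.

By (G2), a refinement of $C$ that does not cover $N$ contains some such $B$. It therefore contains a critical clause, which it refines by (G1). So the critical clauses, taken over all $B$, form a basis. From now on, fix $B$.

*(finiteness)* Let $d$ bound $\lambda$ on $[N,C]$, and let $D\ne B$ be critical. By (F1), for some $l\in D$ the set $D\setminus\{l\}$ is a clause containing $B$. This clause lies in $[N,C]$.

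A path of $D$ has at most $\alpha-1$ steps with both ends in $l$. Cutting these steps leaves at most $\alpha$ pieces, each a single variable or a path of $D\setminus\{l\}$. Hence

$$\lambda(D)\le\alpha d. \tag{1}$$

Encode $D$ as a labelled graph with three kinds of vertices:

- one for each variable, where each variable of $B$ has a label of its own and the others share one label;
- one for each literal, labelled by its predicate and sign;
- one for each argument place of each literal, labelled by its position and adjacent to that literal and to the variable in that place.

On a path of this graph, at most three vertices in a row are not variables, and the variables form a path of $D$. By (1), the path has at most $4\alpha d+3$ vertices.

Suppose that there were infinitely many critical clauses, no two of them renamings of each other. Ding's theorem would give two of them, $D_1$ and $D_2$, and an injective $\theta$ fixing $vars(B)$ with $D_1\theta\subseteq D_2$. The clause $D_1\theta$ contains $B$ and does not cover $N$. Since $D_2$ is critical, $D_1\theta=D_2$, a contradiction.

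*(computability for a finite interval)* In a decidable model criticality is decidable, so it suffices to compute a bound on the size of the critical clauses. Search for an $n\ge|B|$ such that no clause $D\supseteq B$ with $|D|=n$ covers $N$. Such an $n$ exists because $[N,C]$ is finite. By (F1), no critical clause has more than $n$ literals.

*(computability for a finite presentation)* We first compute a bound on $\lambda$. If some $D\in[N,C]$ has a path on $d$ variables, then so does some member of $[N,C]$ with at most $|C|+d+\alpha d^2$ literals. To see this, start from an image of $C$ in $D$ given by (G2).

- If $D$ has radius at least $d$, add the literals of a shortest chain to a variable at distance $d$.
- Otherwise, add one literal for each step of the path, and the literals of a shortest chain to each of their variables.

In both cases the result is a clause between the image and $D$, so it lies in $[N,C]$. We can therefore test $d=1,2,\dots$ until no member of $[N,C]$ has a path on $d$ variables. Inequality (1) holds for this $d$.

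We now bound a critical $D\ne B$ by deleting repeated subtrees, a standard device for bounded tree-depth [Nešetřil & Ossona de Mendez, 12]. Let $k\ge1$ bound the number of literals in a listed pattern. Join two variables of $vars(D)\setminus vars(B)$ if they share a literal, and take a depth-first search forest of this graph. Its branches have at most $\alpha d$ nodes. For each literal, its variables outside $B$ lie on a single branch.

Let $T_v$ be the set of descendants of $v$, including $v$, and let $D_v$ be the set of literals that meet $T_v$. We regard the roots as siblings of each other. Distinct siblings have disjoint sets $D_v$. Call siblings $v,w$ *twins* if some bijection $\beta_w:T_v\to T_w$, extended by the identity, maps $D_v$ onto $D_w$.

We claim that $v$ has fewer than $k\,|vars(N)|^{|T_v|}$ twins other than itself. Suppose not. For any such twin $w$, we have $D\setminus D_v=D\beta_w$. By (F2) this is a clause, and it contains $B$. By criticality, some $\theta$ maps it into $N$ and avoids the listed patterns on it.

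There are $k$ twins $w_1,\dots,w_k$, other than $v$, for which the maps $\beta_{w_i}\theta:T_v\to vars(N)$ coincide. Extend $\theta$ to $T_v$ by this common map. Then $D\theta\subseteq N$.

Let $K\subseteq D$ have at most $k$ literals. It misses one of the $k+1$ disjoint sets $D_v,D_{w_1},\dots,D_{w_k}$. If it misses $D_v$, it does not form a listed pattern. If it misses $D_{w_i}$, exchange $T_v$ and $T_{w_i}$ by means of $\beta_{w_i}$. This renaming preserves $D$ and the values of $\theta$, and it carries $K$ into $D\setminus D_v$. So again $K$ does not form a listed pattern. Thus $D$ covers $N$, a contradiction. The claim follows.

The literals of $D_v$ use only $T_v$, the ancestors of $v$, and $vars(B)$. Hence siblings with $|T_v|\le t$ fall into a computably bounded number of twin classes, and by the claim each class has computably bounded size. Working upward from the leaves through at most $\alpha d$ levels, we compute bounds on every $|T_v|$ and on the number of roots. These bound $|D|$. q.e.d.

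### Proof (Proposition 2)

(a) Proposition 1 with $N=C$ supplies $F(C)$.

*(local finiteness)* $F(C)$ is finite, and there are finitely many clauses of each size.

*(properness)* The members of $F(C)$ refine $C$ and do not cover it. The other members of $\rho(C)$ are proper refinements by definition.

*(completeness)* Let $D\prec C_0=C$. As long as $D\prec C_i$ and $|C_i|<|D|$, choose $C_{i+1}\in F(C_i)$ with $D\preceq C_{i+1}$. The clauses $C_i$ are pairwise inequivalent, and only finitely many clauses are shorter than $D$, so the process stops. At that point either $C_i\sim D$, or $D\prec C_i$ and $|D|\le|C_i|$. In the second case $D\in\rho(C_i)$.

(b) Every clause $C$ extends to an example, by negating the atoms it leaves undecided. All clauses equivalent to $C$ cover that example. So the hypothesis of (a) holds, and $\rho$ is available.

Let $N_1,\dots,N_m$ be the negative examples. If $C$ covers none of them, let $\rho^*(C)$ consist of the members of $\rho(C)$ that cover all the positive examples. These are correct proper refinements of $C$.

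Otherwise, start from $\{C\}$. For $i=1,\dots,m$ in turn, replace each current clause that covers $N_i$ by a finite basis of it against $N_i$, given by Proposition 1. At each stage, every correct refinement of $C$ refines a current clause. At the end, no current clause covers a negative example.

Now discard the clauses that miss a positive example. None of these covers a correct clause. Let $\rho^*(C)$ consist of the maximal clauses that remain. They are correct, and every correct refinement of $C$ refines one of them. So they are, up to equivalence, exactly the most general correct refinements. They are proper because $C$ is not correct.

Finally, let $D\prec C$ be correct. After at most one step we are at a clause $M\succeq D$ that covers no negative example. If $M\not\sim D$, follow a $\rho$-chain from $M$ to an equivalent of $D$. Its members lie in $[D,M]$, so they are correct, and the chain is a $\rho^*$-chain.

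The computability claims follow from those of Proposition 1. q.e.d.

### Proof (Proposition 3)

Suppose that $F$ is a finite basis whose members have at most $s$ variables. The following consequence of (G2) will also be used in later proofs.

> (∗) Every refinement of $C$ that does not cover $N$ contains a clause with at most $s$ variables that does not cover $N$.

Indeed, such a refinement refines some $M\in F$, so it contains a clause $M\theta\preceq M$. If $M\theta$ covered $N$, then so would $M$.

Choose $D\in[N,C]$ with a variable $z$ at distance at least $s$. Let $R$ have arity at least two, put $q=|vars(N)|+1$, and take new variables $u_1,\dots,u_q$. Define

$$D^*=D\cup\{R[z,u_1]\}\cup\{R[u_i,u_j]\mid 1\le i<j\le q\}\cup\{\neg R[u_i,u_i]\mid 1\le i\le q\}.$$

This is a clause, and it refines $C$. A substitution mapping it into $N$ would identify two of the $u_i$ and so put a complementary pair in $N$. Hence $D^*$ does not cover $N$.

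Every $u_i$ has distance greater than $s$ in $D^*$. So a subclause of $D^*$ with at most $s$ variables contains no $u_i$. It is then contained in $D$ and covers $N$. This contradicts (∗). q.e.d.

### Proof (Proposition 4)

Suppose that $[N,C]$ is not shallow. Let $c=|vars(C)|$ and let $s$ be arbitrary. Choose $D\in[N,C]$ with $\lambda(D)\ge(c+1)(2s+1)$, and let $B=C\theta\subseteq D$ be given by (G2).

Deleting $vars(B)$ from a longest path of $D$ leaves a segment $Q$ with at least $2s+1$ variables. Take a shortest chain from $vars(B)$ to $Q$, and continue it along the longer side of $Q$. We obtain a path with at least $s$ steps whose only variable in $B$ is the first one.

Each step involves a variable outside the head, so it is witnessed by a body literal. That literal contains no further variable, because arities are at most two. Add one such literal per step to $B$. The result $D'$ is a clause of $L_u$ with $B\subseteq D'\subseteq D$, so $D'\in[N,C]$. In $D'$, the last variable of the path has distance at least $s$. Hence the radius is unbounded on $[N,C]$. q.e.d.

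### Proof (Proposition 5)

We use two classical theorems.

- For all $\alpha$ and $n$, every sufficiently large family of sets of size at most $\alpha$ contains $n$ sets whose pairwise intersections are all equal [Erdős & Rado, 60].
- There are finite graphs whose girth and chromatic number both exceed any given bound [Erdős, 59].

*(literals that can be merged freely)* Let $N_0$ be covered by infinitely many clauses of radius at most $r$. These clauses have unboundedly many variables. Since their radius is bounded, we can choose one of them, $D$, in which some variable $v$ occurs in as many positive body literals as we wish. Let $\theta$ be admissible for $D^+$, with $D\theta\subseteq N_0$.

Each set of variables is the variable set of boundedly many literals. By the first theorem and the pigeonhole principle, we can select arbitrarily many positive body literals of $D$ containing $v$ such that:

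- they all have the same image under $\theta$;
- any two share exactly the same set $Z$ of variables, which contains $v$;
- each has a nonempty set of variables outside $Z$, called its *petal*;
- they differ only by a renaming of their petals.

Let $K$ consist of the head of $D$, the literals of a shortest chain to $v$, and one selected literal. It is a negation-free clause with at most $r+2$ literals, and $Z\subseteq vars(K)$. Discard the selected literals whose petals meet $vars(K)$; there are at most $\alpha(r+2)$ of them. Call the others $l_1,\dots,l_n$, and put $S_j=K\cup\{l_1,\dots,l_j\}$.

Any map $f:\{1,\dots,n\}\to\{1,2\}$ gives a substitution $\varphi_f$ that fixes $vars(K)$ and sends $l_i$ to $l_{f(i)}$. It identifies only variables that $\theta$ identifies. Since admissibility passes to subclauses, (I2) shows that $\varphi_f$ is admissible for $S_n$ and for all its subclauses.

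There are only finitely many pairs $(K,l_1)$ up to renaming. So we may fix one pair for which the above holds with arbitrarily large $n$.

*(absence of a finite basis)* Choose a variable $y_i$ in the petal of each $l_i$, always at the same argument position. Let $R$ have arity at least two, and put

$$C=S_2\cup\{\neg R[y_1,y_2],\ \neg R[y_2,y_1]\}.$$

No positive literal contains two different $y_i$, so $C$ is a clause. Obtain the example $N$ from $C$ by adding $R[u,u]$ for every variable $u$, and then negating all undecided atoms. Neither $C$ nor $N$ contains a literal of the form $\neg R[u,u]$.

Suppose that $C$ has a finite basis against $C$ or against $N$, and let $s$ be as in (∗). Take a graph $G$ with girth greater than $s$ and chromatic number greater than $|vars(C)|$. After adding isolated vertices, we may assume that its vertex set is $\{1,\dots,n\}$ for an $n$ as above, and that $\{1,2\}$ is an edge. Put

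$$D_G=S_n\cup\{\neg R[y_i,y_j],\ \neg R[y_j,y_i]\mid\{i,j\}\text{ is an edge of }G\}.$$

This is a clause containing $C$. A substitution $\sigma$ mapping it into $C$ or $N$ would make $i\mapsto y_i\sigma$ a proper colouring of $G$ with at most $|vars(C)|$ colours. So $D_G$ covers neither $C$ nor $N$.

Let $E\subseteq D_G$ be a clause with at most $s$ variables. It meets at most $s$ petals, and their indices induce a forest in $G$. Choose $f$ so that it colours this forest properly. Then $\varphi_f$ is admissible for $E^+$, and $E\varphi_f\subseteq C\subseteq N$. So $E$ covers both $C$ and $N$, contradicting (∗). q.e.d.

### Proof (Proposition 6)

Sufficiency is Proposition 2, together with the fact that finite sets are shallow. We prove necessity.

(a) If $\rho$ is any ideal operator, then $\rho(C)$ is a finite basis of $C$ against itself, for every $C$. By Proposition 3, each equivalence class has bounded radius. In case (i), it is shallow by Proposition 4. In case (ii), it is finite, since otherwise Proposition 5 would give a clause with no finite basis against itself.

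(b) Let $C$ cover an example $N$. An operator that is ideal for the sample consisting of the single negative example $N$ maps $C$ to a finite basis against $N$. So all these bases exist, and by Proposition 3 each $[N,C]$ has bounded radius.

Every clause refines the clause that consists of its head alone. Hence the set of clauses covering $N$ is a finite union of intervals $[N,H]$, with $H$ a clause with empty body. It therefore has bounded radius. In case (i), it is shallow by Proposition 4. In case (ii), it is finite, since otherwise Proposition 5 would give a clause with no finite basis against some example. q.e.d.

### Proof (Corollary 1)

Substitutions that are injective on linking literals are closed under composition and include the injective ones. So literal identity is a model, and it is decidable.

In any model contained in it, a clause covering $N$ has at most $|N|$ linking literals, and hence at most $\alpha|N|$ variables. There are finitely many such clauses, so Proposition 2 applies. q.e.d.

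### Proof (Corollary 2)

If $C\theta\subseteq D$, then $\theta$ maps objects to objects. Hence $\preceq_\Pi$ is transitive and is a model. It is presented by patterns of at most two literals.

Suppose that each predicate has at most one position outside $\Pi$. Then two distinct variables that are not objects never share a literal. A clause $D$ covering $N$ has at most $|vars(N)|$ objects, so $\lambda(D)\le2|vars(N)|+1$. Proposition 2 applies.

Conversely, suppose that $R$ has two positions outside $\Pi$. Write $R\langle u,v\rangle$ for the atom with $u$ and $v$ in these positions and $x$ in all the others. Let

$$C=\{h(x,\dots,x),\ R\langle x,y\rangle,\ R\langle y,x\rangle\}.$$

Suppose that $C$ has a finite basis against itself, with $s$ as in (∗). For an odd $n>s+1$, put

$$D=C\cup\{R\langle z_i,z_{i+1}\rangle\mid0\le i<n\},$$

where $z_0=z_n=x$ and the other $z_i$ are new. A substitution mapping $D$ into $C$ would have to alternate between $x$ and $y$ around an odd cycle. So $D$ does not cover $C$.

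A subclause of $D$ with at most $s$ variables omits some $z_j$ with $0<j<n$. Fix $x$ and $y$, and send the remaining $z_i$ alternately to $y$ and $x$, starting from $x$ in both directions along the cycle. This maps the subclause into $C$. Its only object is $x$, so it covers $C$. This contradicts (∗), and hence no ideal operator exists. q.e.d.

### Proof (Proposition 7)

*(model)* Let $\theta$ fold nothing in $C$, let $C\theta\subseteq D$, and let $\sigma$ fold nothing in $D$. Suppose that $\theta\sigma$ folds $l,l'\in C$, being injective on $vars(l)$. Then $\theta$ is injective on $vars(l)$, so $l\theta\ne l'\theta$. These are linking literals of $D$ with a common variable. The substitution $\sigma$ identifies them and is injective on $vars(l\theta)$, so it folds them, a contradiction.

Thus fold-free substitutions compose, and $\preceq_F$ is transitive. Conditions (G1) and (G2) are immediate, and folds are described by finitely many patterns of two literals. The clause $h(x,\dots,x)\leftarrow R[x,y]$ covers $h(x,\dots,x)\leftarrow R[x,x]$ under $\preceq_F$, but not under $\le_{OI}$.

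*(equivalent clauses)* Let $\tau$ be fold-free, with $C\tau\subseteq C$. Since $vars(C)$ is finite, some positive power $\pi$ of $\tau$ is idempotent. It is fold-free, and it fixes the head variables.

Suppose that $\pi$ moves some variable. By linkedness, some linking literal $l'$ contains both a moved variable and a fixed variable $t$. The literal $l=l'\pi$ belongs to $C$, differs from $l'$, and contains $t$. By idempotence, $\pi$ is the identity on $vars(l)$. So $\pi$ folds $l$ and $l'$, a contradiction. Therefore $\pi$ is the identity and $\tau$ is injective.

If $C$ and $D$ are equivalent, apply this to the two composites of fold-free substitutions between them. Both substitutions are then injective. So $|C|=|D|$, and $D$ is a renaming of $C$.

*(local finiteness)* Up to renaming, $C$ has finitely many images and finitely many extensions by one literal. They can be listed, and tested if the model is decidable.

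*(properness)* Each member of $\rho_0(C)$ refines $C$ and has either more literals or fewer variables. So it is not a renaming of $C$, and hence not equivalent to $C$.

*(completeness)* Let $D\prec C$, and take $\theta$ from (G2). Then $C\theta$ is a renaming of $C$ or belongs to $\rho_0(C)$. By (F1), $D$ is reached from $C\theta$ by adding literals one at a time. q.e.d.

### Proof (Proposition 8)

Let $l,l',\varphi$ describe the fold type, and let $t$ be a common variable of $l$ and $l'$. Since $l'\ne l$, there is a variable $y\in vars(l')\setminus vars(l)$. Put $w=y\varphi$, which is a variable of $l$. Let $Q$ denote the predicate of $l$ together with its sign. Its arity is at least two, since $l'$ contains both $t$ and $y$.

With $z_0=y$ and new variables $z_1,\dots,z_n$, define the clauses

$$C=\{h(t,\dots,t),\ l,\ Q[w,w]\},\qquad D_n=C\cup\{l'\}\cup\{Q[z_i,z_{i+1}]\mid0\le i<n\}.$$

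Call the last set the *tail*. Extend $\varphi$ by sending every $z_i$ to $w$. Then $D_n\varphi=C$, and the only pair folded by $\varphi$ is $\{l,l'\}$, for the following reasons.

- $\varphi$ is the identity on $C$, and the only literal of $C$ that it identifies with $l'$ is $l$.
- The literals of the tail share no variable with $C$.
- $\varphi$ is not injective on the variables of any literal of the tail.
- If $l'$ has the same image as a literal of the tail, then $t\varphi=y\varphi$, so $\varphi$ is not injective on $vars(l')$ either.

Hence $C\preceq D_n$. Since $C\subseteq D_n$, we get $D_n\sim C$. The radius of $D_n$ is at least $n$. By Proposition 3, $C$ has no finite basis against itself, so no ideal operator exists. q.e.d.

### Proof (Proposition 9)

*(coverage)* Let $C$ be tree-shaped and let $E$ be an example. Root the incidence tree of $C$ at the head. For $l\in C$ and an atom $g\in E^+$ with the same predicate, call $(l,g)$ *good* if the subtree rooted at $l$ has a fold-free substitution into $E$ that sends $l$ to $g$.

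Sending $l$ to $g$ fixes the image $a$ of each child variable $v$ of $l$. Let $l_1,\dots,l_q$ be the child literals of $v$. Folds involve only literals with a common variable. Moreover, a substitution is injective on a literal of $C$ exactly when the image of that literal has pairwise distinct arguments. Therefore $(l,g)$ is good iff, for each such $v$, there are $g_1,\dots,g_q\in E^+$ such that:

- each $(l_i,g_i)$ is good, and $g_i$ has $a$ in the position where $l_i$ has $v$;
- no atom with pairwise distinct arguments occurs twice among $g,g_1,\dots,g_q$.

This is a bipartite matching problem, in which atoms with a repeated argument have unlimited capacity. Working upward from the leaves, we find all good pairs in polynomial time. The clause $C$ covers $E$ iff the pair of heads is good.

*(ideality)* Let $C$ and $D$ be tree-shaped, and let $\theta$ be fold-free with $C\theta\subseteq D$. No literal of $D$ repeats a variable, so $\theta$ is injective on each literal of $C$. Being fold-free, it then identifies no two literals with a common variable.

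The induced map of incidence trees is thus injective on every neighbourhood. It sends a path of positive length to a walk that never turns back, and in a tree such a walk has distinct ends. So $\theta$ is injective, and $\preceq_F$ agrees with $\le_{OI}$ on tree-shaped clauses.

It follows that adding a literal is a proper step. It is complete by (F1), because every subclause of $D$ is tree-shaped and covers every example that $D$ covers. Finally, a tree-shaped extension of $C$ by one literal is determined by a predicate, a position and a variable of $C$. There are polynomially many such extensions, and each is tested against the positive examples by the coverage algorithm. q.e.d.
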